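# Worst-case noise amplification in $\ell_1$ recovery from corrupted Fourier observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Tran showed that extended $\ell_1$-minimization recovers a sparse signal with random signs from $m$ random rows of an incoherent $n\times n$ orthogonal matrix, despite gross errors at random locations. Under additional noise of norm $\sigma$, their error bound exceeds the oracle bound by a factor of at least $\sqrt n$. We show that a square-root loss is a property of the program itself. Let the matrix be the Fourier matrix of any large finite abelian group, and let $m$ exceed a large fixed power of $\log n$. For every weight $\lambda$ we construct a support, a number of errors and a fixed noise pattern such that, with high probability, every minimizer has error at least $\sigma n^{1/2-o(1)}$. The nonzero entries of the signal and of the gross error are assumed to be large relative to $\sigma$. At the weight proposed by Nguyen and Tran, this happens on instances that are recovered exactly without noise, and their dual certificate gives a nearly matching upper bound $O(\sigma\sqrt n)$. At that weight, the $\ell_1$ tail term in their bound for approximately sparse signals is also sharp up to a factor $n^{o(1)}$.

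**Index Terms.** Compressed sensing, $\ell_1$-minimization, dense error correction, discrete Fourier transform, stability, lower bounds.

## I. Introduction

Let $A$ be an $n\times n$ unitary matrix, and let $A_{\Omega\bullet}$ consist of $m$ of its rows, chosen at random. We observe
$$y=A_{\Omega\bullet}x^\star+e^\star+\nu, \tag{1}$$
where $x^\star$ is sparse, $e^\star$ has $s$ nonzero entries of unrestricted size, and $\|\nu\|_2\le\sigma$. The extended $\ell_1$-minimization with weight $\lambda$ and radius $\eta$ is
$$\min_{x,e}\ \|x\|_1+\lambda\|e\|_1\quad\text{subject to}\quad\|y-A_{\Omega\bullet}x-e\|_2\le\eta. \tag{2}$$

Nguyen and Tran [1] analyzed (2) for signals with random signs and errors with random locations. For Fourier matrices, their theorems allow about $m/\log^2n$ nonzero signal entries and a constant fraction of errors. Recovery is exact when $\eta=\sigma=0$. For $\eta=\sigma>0$, their Theorem 4 gives
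$$\|\widehat x-x^\star\|_2+\|\widehat e-e^\star\|_2\le\frac{8(\lambda+1)\sigma}{\min\{1,\lambda\}}\sqrt{n\Big(1+\frac{4n}{m-s}\Big)}+2\sigma. \tag{3}$$
An oracle that knows both supports has error $O(\sigma\sqrt{n/(m-s)})$. As noted in [1], this leaves a gap of order $\sqrt n$.

There are good reasons to suspect the proof rather than the program. The simulations in [1] are within a factor of about two of the oracle. Moreover, the same proof produces the same factor for ordinary $\ell_1$-minimization, where the restricted isometry property (RIP) removes it at a polylogarithmic cost in $m$ [2], [3].

In this paper we show that the worst-case error of (2) is nevertheless at least $\sigma n^{1/2-o(1)}$. This holds for the Walsh–Hadamard matrix and for discrete Fourier matrices of every large order, prime or not.

### A. The source of the instability

Suppose that the Fourier transform of a vector $P$ has very small $\ell_1$-norm. The variable $e$ can then absorb $A_{\Omega\bullet}P$ almost for free. Write $P=P_T+P_R$, where $T$ is the support of the signal and the remainder $P_R$ is tiny. The identity
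$$A_{\Omega\bullet}P_R=-A_{\Omega\bullet}P_T+A_{\Omega\bullet}P$$
explains a tiny noise as a large change of the signal plus a cheap gross error. Because the signal has random signs, the large change hardly affects its $\ell_1$-norm.

The difficulty is to show that every explanation close to the truth costs more. We achieve this by taking $P$ to be a high power of a sparse random trigonometric polynomial.

### B. Notations and organization of the paper

We write $u_T$ for the restriction of $u$ to $T$, padded with zeros when convenient, and $A_{JT}$ for the submatrix with rows $J$ and columns $T$. We set $\langle u,v\rangle=\operatorname{Re}u^*v$. The letters $C,C_0,c$ denote positive absolute constants. "With high probability" means with probability at least $1-C/n$.

Section II states the results. Section III reduces the lower bound to the construction of an approximate dual certificate, and Section IV carries out that construction. Section V proves the theorems, Section VI compares (2) with the oracle, and Section VII concludes.

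## II. Main results

### A. Sparse model

Except in Theorem 3, $A=n^{-1/2}(\chi(\xi))_{\chi,\xi}$ is the Fourier matrix of an abelian group $G$ of order $n$. Its columns are indexed by $\xi\in G$ and its rows by the characters $\chi$. Program (2) is solved over complex vectors. When $A$ is real, the results also cover the real program, whose solutions are solutions of the complex one.

The model is as follows.

- The support $T$ of $x^\star$ is fixed.
- $\Omega$ is a uniformly random set of $m$ rows. The support $S$ of $e^\star$ is a uniformly random $s$-subset of $\Omega$, and $J=\Omega\setminus S$.
- The nonzero entries of $x^\star$ and $e^\star$ are real. Their signs are independent, uniform, and independent of $(\Omega,S)$.

In [1] the error signs may be any fixed pattern. By averaging, each lower bound below also holds for some fixed pattern.

Throughout, $n$ exceeds an absolute constant, and
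$$(\log n)^{10^4}\le m\le n,\qquad \Lambda:=\exp\sqrt{\log m\,\log\log n}. \tag{4}$$
Thus $\Lambda=n^{o(1)}$. We will use the following consequences of (4):
$$(\log n)^{100}\le\Lambda\le m^{1/100},\qquad \Lambda^j\le m\ \Longrightarrow\ (\log n)^j\le\Lambda\ \text{ and }\ j\le\sqrt{\log n}. \tag{5}$$

### B. Lower bounds under both dense and sparse errors

**Theorem 1.** *For every $\lambda>0$ and $\sigma>0$ there are a support $T$ with $|T|\le m/\Lambda$, an integer $s\le m/\Lambda$ and a fixed vector $w\in\mathbb R^n$ with the following property. Let $\nu=A_{\Omega\bullet}w$, and let the nonzero entries of $x^\star$ and $e^\star$ have magnitude at least $4\sigma\sqrt n$. Then with high probability $\|\nu\|_2\le\sigma$, and for every $\eta\in[0,\sigma]$ every solution of (2) obeys*
$$\|\widehat x-x^\star\|_2\ge\Lambda^{-46}\sigma\sqrt n. \tag{6}$$

The sparsity levels are well inside the range allowed in [1], and the correct radius $\eta=\sigma$ is included. The noise pattern $Aw$ is chosen before the rows, the error locations and the signs are drawn.

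For extreme weights, Theorem 1 holds because even noiseless recovery fails. The substance lies in the weights for which it succeeds. These are best described by
$$\tau:=\frac{\sqrt n}{\lambda m}.$$

**Theorem 2.** *There is a constant $C_0\ge2$ for which the following holds. Let $k$ and $s$ be integers with*
$$\frac m{\Lambda^4}\le s\le0.9m,\qquad \tau\ge\frac{C_0\sqrt{s\log n}}m,\qquad \frac{\Lambda^{14}}k\le\tau\le\frac1{\Lambda^{14}\sqrt k}. \tag{7}$$
*For every $\delta>0$ there are a support $T$ with $k/4\le|T|\le k$ and a nonzero $k$-sparse real vector $w$, with $w_T=0$ and $\|w\|_\infty\le\delta/\sqrt k$, such that with high probability:*

1. *If $\nu=0$ and $\eta=0$, then $(x^\star,e^\star)$ is the unique solution of (2).*
2. *$\|A_{\Omega\bullet}w\|_2\le\delta\sqrt{2m/n}$.*
3. *Suppose that $\nu=A_{\Omega\bullet}w$, that $|x^\star|\ge\delta$ on $T$, and that $|e^\star|\ge\Lambda^3\delta/\sqrt n$ on $S$. Then for every $\eta\in[0,\Lambda\delta\sqrt{m/n}]$ every solution of (2) obeys*
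$$\|\widehat x-x^\star\|_2\ge2\Lambda^{-14}k\tau\,\delta. \tag{8}$$

The oracle error here is $O(\delta)$, so the amplification is at least of order $\Lambda^{-14}k\tau$. At the largest $\tau$ in (7), this equals $\Lambda^{-28}\sqrt k$.

A minimizer of a penalized program, such as the extended Lasso [4], solves (2) with $\eta$ equal to its own residual norm. It therefore obeys (8) whenever its weight and residual norm lie in the stated ranges.

We now specialize to the weight of [1] and a constant fraction of errors.

**Corollary 1.** *Let $1/\log n\le\gamma<1$, $\lambda=\sqrt{n/(\gamma m\log n)}$ and $s=\lfloor\gamma m/C_0^2\rfloor$. The conclusion of Theorem 1 holds with this $s$, for some $w\ne0$ and some $T$ with $m/\Lambda^{31}\le|T|\le m/\Lambda^{30}$. With high probability, the same instance has two further properties.*

1. *It is recovered exactly when $\nu=0$ and $\eta=0$.*
2. *The $|T|$ largest entries of $x=x^\star+w$ lie on $T$. Given $y=A_{\Omega\bullet}x+e^\star$ and $\eta=0$, every solution obeys*
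$$\|\widehat x-x\|_2\ge\Lambda^{-46}\|x-x_T\|_1 .$$

Corollary 1 of [1] has the approximation term $\|x-x_T\|_1$, whereas RIP arguments usually give $\|x-x_T\|_1/\sqrt{|T|}$. When $m$ is at least a fixed power of $n$, part 2 shows that no positive power of $|T|$ can be placed in the denominator.

### C. A nearly matching upper bound

The next statement is deterministic. Its hypotheses are the conditioning estimate and the dual certificate on which the proof of (3) rests.

**Theorem 3.** *Let $A$ be any unitary matrix with $|A_{ij}|^2\le\mu/n$. Let $1\le|T|\le k$, $s\le0.9m$ and $A_{JT}^*A_{JT}\succeq\frac{m-s}{2n}I$. Suppose that some vector $z$ satisfies*
$$z_S=\operatorname{sgn}(e_S^\star),\quad\|z_J\|_\infty\le\tfrac34,\quad\lambda A_{\Omega T}^*z=\operatorname{sgn}(x_T^\star),\quad\|\lambda A_{\Omega T^c}^*z\|_\infty\le\tfrac34 .$$
*If $\|\nu\|_2\le\sigma=\eta$, then every solution of (2) obeys*
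$$\|\widehat x-x^\star\|_2\le C\sqrt\mu\,\big(\sqrt k+\tau^{-1}\big)\,\sigma\sqrt{n/m}.$$

Take the weight $\lambda=\sqrt{n/(\gamma\mu m\log n)}$ of [1], with $\gamma\ge1/\log n$ and $\mu k\le m$. The bound is then $C\sigma\sqrt n$. Hence, for Fourier matrices at this weight, the worst-case signal error over instances with such a certificate is $\sigma n^{1/2-o(1)}$, for every $m$ in (4). In particular, (3) is sharp up to a factor $n^{o(1)}$ when $m\ge n^{1-o(1)}$.

### D. Contribution and connections to previous works

Li [5] proved a dimension-free noise bound for (2) with Gaussian matrices. His theorem for bounded matrices treats only the noiseless case. Adcock *et al.* [6] obtained stable recovery for bounded orthonormal systems through a version of the RIP, which requires $ks\lesssim m$. Su [7] used the Dirac comb to defeat exact recovery for certain weights, but that example depends on nonrandom signs. Theorem 3 is a standard certificate argument, similar to the one given by Hügel, Rauhut and Strohmer [8] for uncorrupted data.

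Two earlier lower bounds are closest to ours.

1) Krahmer and Stöger [9] showed that the dimension factors in certificate-based bounds for matrix completion and blind deconvolution reflect the geometry of the descent cone. They construct a distant feasible point whose objective value is no larger than that of the truth. They point out that it is typically not a minimizer. Our bounds hold for every minimizer.

2) Chen, Koehler, Moitra and Yau [10] showed that convex losses are suboptimal for regression with randomly located outliers, using covariates designed for the purpose. Their work contains the principle that a convex robust loss can amplify noise on a design that is not evenly spread. In our setting the matrix is prescribed and all its entries have the same modulus. The program may also use all $n$ columns to explain the noise.

We know of no earlier lower bound that excludes a constant-factor oracle inequality for (2) in the model of [1].

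Several of our tools are borrowed. The least-squares certificate follows [1], [11], and the golfing scheme is due to Gross [12]. The choice of random characters follows Alon and Roichman [13]. The use of an approximate certificate to prove a lower bound is in the spirit of the duality behind Hoffman's error bound [14]. The main new ingredient is Lemma 2.

## III. Structure of the proof

### A. Normalization

Put $\Phi=\sqrt nA$, $\rho=s/m$, $\alpha=\operatorname{sgn}(x^\star)$ and $\beta=\operatorname{sgn}(e^\star)$. For vectors indexed by $\Omega$, define
$$|z|_1=\frac{\|z\|_1}m,\qquad|z|_2=\frac{\|z\|_2}{\sqrt m},\qquad\check z=\frac1m\Phi_{\Omega\bullet}^*z .$$
In Sections III–V we multiply $y$, $e$, $e^\star$ and $\nu$ by $\sqrt n$ without renaming them. Program (2) becomes
$$\min_{x,e}\ F(x,e):=\tau\|x\|_1+|e|_1\quad\text{subject to}\quad|y-\Phi_{\Omega\bullet}x-e|_2\le\bar\eta:=\eta\sqrt{n/m}. \tag{9}$$
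The conditions (7) imply
$$\Lambda^{56}\le k\le m/\Lambda^{24},\qquad\sqrt s/m\le\tau. \tag{10}$$

We also use the Wiener norm $\|u\|_{\mathcal A}=\|\Phi u\|_1/n$. It is submultiplicative under pointwise products, and $\|u\|_\infty\le\|u\|_{\mathcal A}\le\|\Phi u\|_\infty$.

### B. Approximate dual certificate

**Lemma 1.** *Let $Q\in\mathbb R^G$ and $\nu=\Phi_{\Omega\bullet}Q_{T^c}$. Assume that $|x^\star|\ge|Q|$ on $T$ and $|e^\star|\ge\bar\eta/\sqrt\rho$ on $S$. Let $z$ satisfy*
$$z_S=\beta_S,\qquad\|z_J\|_\infty\le\kappa\le1,\qquad\|\check z_{T^c}\|_\infty\le\tau,$$
*and put $d=\check z_T-\tau\alpha$. Then every solution of (9) obeys*
$$\|d\|_2\,\|\widehat x-x^\star\|_2\ \ge\ \langle\check z,Q_{T^c}\rangle+\tau\langle\alpha,Q\rangle-|\Phi_{\Omega\bullet}Q|_1-\frac{\bar\eta\kappa^2}{2\sqrt\rho}. \tag{11}$$

*Proof.* Write $h=\widehat x-x^\star$, $f=\widehat e-e^\star$ and $F^\star=F(x^\star,e^\star)$. The pair $(\check z-d,\,z/m)$ is a subgradient of $F$ at $(x^\star,e^\star)$. Feasibility gives $|\nu-\Phi_{\Omega\bullet}h-f|_2\le\bar\eta$. Therefore
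$$F(\widehat x,\widehat e)-F^\star\ge\frac1m\langle z,\Phi_{\Omega\bullet}h+f\rangle-\langle d,h\rangle\ge\langle\check z,Q_{T^c}\rangle-\bar\eta|z|_2-\|d\|_2\|h\|_2 .$$

Now consider the competitor
$$x=x^\star-Q_T,\qquad e=e^\star-\frac{\bar\eta}{\sqrt\rho}\beta+\Phi_{\Omega\bullet}Q .$$
Its residual is $\bar\eta\beta/\sqrt\rho$, so it is feasible. The assumptions on the magnitudes give
$$F(\widehat x,\widehat e)-F^\star\le F(x,e)-F^\star\le-\tau\langle\alpha,Q\rangle-\bar\eta\sqrt\rho+|\Phi_{\Omega\bullet}Q|_1 .$$
Combine the two estimates and use $|z|_2\le\sqrt{\rho+\kappa^2}\le\sqrt\rho+\kappa^2/(2\sqrt\rho)$. ∎

An exact certificate has $d=0$, so it cannot make the right side of (11) positive. We need a certificate that does so with an extremely small defect $d$.

### C. Dual certificate constructions

The first construction involves neither the sampling nor the signs.

**Lemma 2.** *Let $\Lambda\le k<n$. Let $j\ge5$ be an integer with $\Lambda^j\le m$, and put $\varepsilon=\Lambda^{-j}$. There are disjoint sets $T,R\subset G$ with $|T|\ge k/4$ and $|T\cup R|\le k$, and real vectors $P,\psi$ supported on $W=T\cup R$, such that:*

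*(a) $\|P\|_{\mathcal A}\le\Lambda^2$ and $\|P_R\|_\infty\le\Lambda\varepsilon$.*

*(b) $\|\psi\|_\infty\le1$, $\ \|\Phi\psi\|_\infty\le4\sqrt{k\log n}$, and $\|\psi_T\|_\infty\le\Lambda^2\varepsilon$.*

*(c) $\langle\psi,P_R\rangle\ge\varepsilon k/\Lambda^2$.*

Thus $P$ has a concentrated spectrum and is nearly supported on $T$, while $\psi$ has a flat spectrum and is nearly supported on $R$. The small part of $P$ is strongly correlated with the large part of $\psi$.

Our certificate is $z=z^0+\frac\tau4z^1$, with the following two components. Both lemmas assume (7) and use the objects of Lemma 2.

**Lemma 3.** *With high probability there is a vector $z^0$ with $z^0_S=\beta_S$ and $\check z^0_T=\tau\alpha_T$ such that*
$$\|z_J^0\|_\infty\le C\tau\sqrt{k\log n},\qquad\|\check z^0_{T^c}\|_\infty\le\tau/2,\qquad|\langle\check z^0,P_R\rangle|\le C\tau\sqrt{\log n}\,\|P_R\|_2 .$$

**Lemma 4.** *With high probability there is a vector $z^1$ supported on $J$ such that*
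$$\|z^1\|_\infty\le\Lambda\sqrt k,\qquad\|(\check z^1-\psi)_T\|_\infty\le1/m,\qquad\|(\check z^1-\psi)_{T^c}\|_\infty\le\Lambda^{-4}.$$

## IV. Proofs of dual certificates

Throughout this section, $p=\lceil\log n\rceil$.

### A. Proof of Lemma 2

**Step 1: a window.** Write $G$ as a product of cyclic groups. Let $W$ be the product of the first few factors, an interval in the next factor, and $\{0\}$ in the remaining ones. We can choose it so that $N=|W|$ lies in $[k/2,k]$.

The Wiener norm is multiplicative over tensor products. It equals $1$ for the indicator of a whole factor or of a point. For an interval it is at most $2+\log n$, by the Dirichlet kernel estimate. Hence $\|1_W\|_{\mathcal A}\le2+\log n$.

**Step 2: a Gaussian field.** Let $B=64p^3$. There are characters $\chi_1,\dots,\chi_B$ such that
$$\Big|\frac1B\sum_{a=1}^B\operatorname{Re}\chi_a(\xi)\Big|\le\frac1{4p}\qquad\text{for all }\xi\ne0 .$$
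Indeed, by Hoeffding's inequality, independent uniform characters violate this with probability at most $2ne^{-2p}<1$. Fix such characters and set
$$L(\xi)=B^{-1/2}\sum_{a=1}^B\operatorname{Re}\big(g_a\chi_a(\xi)\big),$$
where the real and imaginary parts of the $g_a$ are independent standard Gaussians.

The covariance of $L(\xi)$ and $L(\xi')$ is $B^{-1}\sum_a\operatorname{Re}\chi_a(\xi-\xi')$. So each $L(\xi)$ is standard Gaussian, and Gershgorin's theorem gives
$$\operatorname{Cov}\big(L(\xi_1),\dots,L(\xi_l)\big)\succeq\tfrac12I\quad\text{for any }l\le2p\text{ distinct points}. \tag{12}$$

**Step 3: a profile with vanishing moments.** Put $r=1/\Lambda$, so that $r^j=\varepsilon$. The triangle function $\Delta(u)=(1-|u|/r)_+$ equals $\int e^{itu}K(t)\,dt$, where the Fejér kernel $K$ is an even probability density. Define
$$\varphi(u)=2^{-j}\sum_{l=0}^j(-1)^l\binom jl\Delta\big(u-(j-2l)r\big)=\int e^{itu}(-i\sin rt)^jK(t)\,dt .$$
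This function vanishes for $|u|\ge(j+1)r$, and
$$|\varphi|\le1,\qquad\int|\varphi|\le r,\qquad\int u^j\varphi(u)\,du=j!\,r^{j+1}. \tag{13}$$
The last identity holds because the $j$th difference of $u^j$ with step $2r$ is $j!(2r)^j$.

**Step 4: the construction.** Set
$$R=\{\xi\in W:|L(\xi)|\le(j+1)r\},\qquad T=W\setminus R,\qquad P=1_WL^j,$$
$$\psi(\xi)=1_W(\xi)\int_{|t|>2p}e^{itL(\xi)}(-i\sin rt)^jK(t)\,dt .$$
Replacing $t$ by $-t$ conjugates the integrand, so $\psi$ is real. Clearly $|\psi|\le1$. By (5),
$$\|P_R\|_\infty\le(j+1)^j\varepsilon\le\Lambda\varepsilon,\qquad|\psi-\varphi(L)|\le(2pr)^j\le\Lambda^2\varepsilon\ \text{ on }W. \tag{14}$$
Since $\varphi(L)=0$ on $T$, we also have $\|\psi_T\|_\infty\le\Lambda^2\varepsilon$.

**Step 5: three likely events.** We show that each of the following fails with probability at most $1/n$.

*The Wiener norm of $P$ is small.* The chi-square tail bound gives $\sum_a|g_a|^2\le4B$, except with probability $(2/e)^B$. In that case $\|L\|_{\mathcal A}\le2\sqrt B\le(\log n)^{1.6}$. By (5),
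$$\|P\|_{\mathcal A}\le(2+\log n)\Lambda^{1.6}\le\Lambda^2 .$$

*The set $T$ is large.* By (12), the joint density of $L$ at $p$ distinct points is at most $1$. The expected number of ordered $p$-tuples of distinct points of $R$ is therefore at most $(2(j+1)rN)^p$. If $|R|\ge N/2$, there are at least $(N/4)^p$ such tuples. So $|T|\ge N/2\ge k/4$, except with probability at most $(8(j+1)r)^p\le1/n$.

*The spectrum of $\psi$ is flat.* Fix a character $\chi$ and a number $t$ with $|t|>2p$. Let
$$X=\sum_{\xi\in W}\chi(\xi)e^{itL(\xi)} .$$
Expand $\mathbb E|X|^{2p}$ over pairs of $p$-tuples $(\xi_a)$ and $(\xi_a')$. At most $p!N^p$ pairs agree as multisets, and each contributes $1$.

For any other pair, $\sum_aL(\xi_a)-\sum_aL(\xi'_a)$ is a nonzero integer combination of values of $L$ at no more than $2p$ distinct points. By (12) its variance is at least $1/2$. The pair therefore contributes at most $e^{-t^2/4}\le e^{-p^2}\le N^{-p}$ in modulus. Hence
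$$\mathbb E|X|^{2p}\le(p!+1)N^p\le(pN)^p .$$
Minkowski's integral inequality gives the same bound for $\mathbb E|(\Phi\psi)(\chi)|^{2p}$. By Markov's inequality and a union bound,
$$\|\Phi\psi\|_\infty\le e\sqrt{pN}\le4\sqrt{k\log n},$$
except with probability at most $ne^{-2p}\le1/n$.

**Step 6: the correlation.** Let $Y=\sum_{\xi\in W}L(\xi)^j\varphi(L(\xi))$. From (13) and $|e^{-u^2/2}-1|\le u^2/2$, we get
$$\mathbb EY\ge\frac{Nr^{j+1}}{\sqrt{2\pi}}\Big(j!-\tfrac12(j+1)^{j+2}r^2\Big)\ge\frac{N\varepsilon}{6\Lambda}.$$
Here we used $(j+1)^{j+2}r^2\le(\log n)^2/\Lambda\le1$.

Only points of $R$ contribute to $Y$, so $Y\le N\Lambda\varepsilon$ always. It follows that
$$\mathbb P\Big(Y\ge\frac{N\varepsilon}{12\Lambda}\Big)\ge\frac1{12\Lambda^2}>\frac3n .$$
Fix a realization in this event for which the three events of Step 5 also occur. By (14) and $j\ge5$,
$$\langle\psi,P_R\rangle\ge Y-N\Lambda^3\varepsilon^2\ge N\varepsilon\Big(\frac1{12\Lambda}-\frac1{\Lambda^2}\Big)\ge\frac{\varepsilon k}{\Lambda^2}.$$
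This proves (c) and completes the proof. ∎

### B. An auxiliary sampling lemma

**Lemma 5.** *Assume (7). With high probability:*

*(a) $\frac{|E|}2I\preceq\Phi_{EW}^*\Phi_{EW}\preceq2|E|I$ for each $E\in\{S,J,\Omega\}$.*

*(b) Every off-diagonal entry of $\Phi_{J\bullet}^*\Phi_{J\bullet}$ has modulus at most $C\sqrt{m\log n}$.*

*(c) $|\Phi_{\Omega\bullet}P|_1\le2\Lambda^2$.*

*Proof.* Each of $S,J,\Omega$ is uniformly distributed among sets of its size. By (7) and (10), each has at least $\Lambda^{20}k$ elements.

We use the matrix Chernoff bound [15, Thm. 2.2]. Suppose that $M$ matrices are sampled without replacement from a family of positive semidefinite matrices with average $I$, whose dimension and norms are at most $k$. Then the spectrum of their sum lies in $[M/2,2M]$, except with probability at most $2ke^{-M/(8k)}$. This gives (a).

The scalar Hoeffding and Chernoff bounds also hold without replacement [16]. Part (b) follows from the orthogonality of the columns and a union bound. For (c), the numbers $|(\Phi P)(\chi)|$ lie in $[0,k\Lambda^2]$ and have average at most $\Lambda^2$. The failure probability is therefore at most $e^{-m/(3k)}$. ∎

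### C. Proof of Lemma 3

Condition on sets $\Omega,S$ that satisfy Lemma 5. Define
$$\Gamma=\frac1m\Phi_{JT}^*\Phi_{JT},\qquad\zeta=\tau\alpha_T-\frac1m\Phi_{ST}^*\beta_S,\qquad z_S^0=\beta_S,\qquad z_J^0=\Phi_{JT}\Gamma^{-1}\zeta .$$
Then $\check z_T^0=\tau\alpha_T$ and $\|\Gamma^{-1}\|\le20$. The linear map $(\alpha_T,\beta_S)\mapsto\zeta$ has norm at most $\tau+\sqrt{2s}/m\le3\tau$.

Each quantity to be bounded is a linear form in the independent signs $(\alpha_T,\beta_S)$. By Hoeffding's inequality, such a form is at most $C\sqrt{\log n}$ times the Euclidean norm of its coefficients, except with probability $n^{-2}$. There are at most $2n+1$ forms, so it remains to bound these norms.

*Entries of $z^0_J$.* Each row of $\Phi_{JT}$ has norm at most $\sqrt k$. The coefficient norm is therefore at most $60\tau\sqrt k$.

*Entries of $\check z^0_{T^c}$.* For $\xi\notin T$,
$$\check z^0(\xi)=\frac1m\Phi_{S\xi}^*\beta_S+\frac1m\Phi_{J\xi}^*\Phi_{JT}\Gamma^{-1}\zeta .$$
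By Lemma 5(b), the coefficient norm is at most $\sqrt s/m+C\tau\sqrt{k\log n/m}$. Thus
$$|\check z^0(\xi)|\le\frac{C\sqrt{s\log n}}m+C\tau\sqrt{\frac km}\,\log n\le\frac\tau2$$
by (7) and (10), provided that $C_0$ is large enough.

*The inner product.* We have
$$\langle\check z^0,P_R\rangle=\frac1m\langle\beta_S,\Phi_{S\bullet}P_R\rangle+\frac1m\langle\Phi_{JT}\Gamma^{-1}\zeta,\Phi_{J\bullet}P_R\rangle .$$
By Lemma 5(a), the coefficient norm is at most $(\sqrt{2s}/m+120\tau)\|P_R\|_2\le C\tau\|P_R\|_2$. ∎

### D. Proof of Lemma 4

The assertion depends only on $J$, so we may generate $J$ as follows. Let $q=\lceil2\log_2m\rceil$ and $M=\lfloor(m-s)/q\rfloor\ge cm/\log n$. Draw $q$ independent batches $E_1,\dots,E_q$, each consisting of $M$ independent uniform characters. Complete their union at random to a set $J$ of size $m-s$. By symmetry, $J$ is uniform.

Starting from $u_0=\psi$, define
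$$v_l=\frac1M\sum_{\chi\in E_l}(\Phi u_{l-1})(\chi)\,\overline\chi,\qquad u_l=(u_{l-1}-v_l)_T,\qquad U_l=\|\Phi u_l\|_\infty .$$
Condition on the batches before $E_l$. Then $\mathbb Ev_l=u_{l-1}$. Hoeffding's inequality and a union bound give, except with probability $n^{-2}$,
$$\|v_l-u_{l-1}\|_\infty\le CU_{l-1}\sqrt{\log n/M}. \tag{15}$$

For a fixed character $\chi'$, put $D(\chi)=\sum_{\xi\in T}\chi'(\xi)\overline{\chi(\xi)}$. Then $-(\Phi u_l)(\chi')$ is the centered average of $D(\chi)(\Phi u_{l-1})(\chi)$ over $\chi\in E_l$. We have $|D|\le k$ and, by orthogonality, $\mathbb E|D|^2\le k$. Bernstein's inequality and a union bound give, except with probability $n^{-2}$,
$$U_l\le CU_{l-1}\Big(\sqrt{\frac{k\log n}M}+\frac{k\log n}M\Big)\le\frac{U_{l-1}}2. \tag{16}$$

There are at most $n$ draws in total. So the probability that some character is drawn $p$ or more times is at most $n/p!\le1/n$. Assume that this does not happen, and that (15) and (16) hold for every $l$.

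Let $\mathbf 1_\chi$ be the coordinate vector of the row $\chi$, and set
$$z^1=\frac mM\sum_{l=1}^q\sum_{\chi\in E_l}(\Phi u_{l-1})(\chi)\,\mathbf 1_\chi .$$
This vector is supported on $J$, and $\check z^1=\sum_lv_l$. Since $U_0\le4\sqrt{k\log n}$,
$$\|z^1\|_\infty\le\frac mM\,pU_0\le\Lambda\sqrt k .$$

On $T$, the sum telescopes to $\check z^1-\psi=-u_q$, and $\|u_q\|_\infty\le U_q\le U_0/m^2\le1/m$.

Off $T$, the vectors $u_1,\dots,u_q$ vanish, so $\check z^1-\psi=\sum_l(v_l-u_{l-1})$ there. By (15), (16) and (10), each of these entries has modulus at most $C\sqrt{k\log^3n/m}\le\Lambda^{-4}$. ∎

## V. Proofs of Theorems 1–3

We begin with the upper bound, since it also gives exact recovery in Theorem 2.

### A. Proof of Theorem 3

Let $h=\widehat x-x^\star$, $f=\widehat e-e^\star$ and $g=\Phi_{\Omega\bullet}h+f$. The true pair and the solution are both feasible, so $|g|_2\le2\bar\eta$. Since $\lambda A_{\Omega\bullet}^*z=\check z/\tau$, the certificate gives
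$$0\ge F(\widehat x,\widehat e)-F(x^\star,e^\star)\ge\frac1m\langle z,g\rangle+\frac14\big(\tau\|h_{T^c}\|_1+|f_J|_1\big).$$
As $|z|_2\le1$, we obtain $\tau\|h_{T^c}\|_1+|f_J|_1\le8\bar\eta$.

Let $v=\Phi_{JT}h_T$, padded with zeros on $S$. Then $\|h_T\|_2\le\sqrt{20}\,|v|_2$, and hence $\|v\|_\infty\le\sqrt{20\mu k}\,|v|_2$. Therefore
$$|v|_2^2=\frac1m\langle v,\,g-f-\Phi_{\Omega\bullet}h_{T^c}\rangle\le|v|_2\,\bar\eta\Big(2+8\sqrt{20\mu k}+\frac{8\sqrt\mu}\tau\Big).$$
The theorem follows from $\|h\|_2\le\sqrt{20}\,|v|_2+8\bar\eta/\tau$. ∎

### B. Proof of Theorem 2

Choose the integer $j$ so that $\varepsilon=\Lambda^{-j}$ satisfies
$$\Lambda^7\le\varepsilon k\tau<\Lambda^8. \tag{17}$$
By (7) and (10), $j\ge7$ and $\Lambda^j\le k\tau\le m$. Apply Lemma 2 and set
$$Q=\frac{\delta}{\Lambda\varepsilon\sqrt k}\,P,\qquad w=Q_R=Q_{T^c}.$$
Then $w$ is $k$-sparse and $\|w\|_\infty\le\delta/\sqrt k$. It is nonzero by Lemma 2(c).

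We work on the events of Lemmas 3–5. By Hoeffding's inequality we may also assume that
$$\tau|\langle\alpha,P\rangle|\le C\tau\Lambda^2\sqrt{k\log n}\le\Lambda^2. \tag{18}$$

The vector $z^0$ satisfies the hypotheses of Theorem 3, which proves part 1. Lemma 5(a) proves part 2.

For part 3, let $z=z^0+\frac\tau4z^1$. Lemmas 2–4 and the inequality $1/m\le\varepsilon$ give $z_S=\beta_S$ and
$$\|z_J\|_\infty\le\kappa:=\Lambda\tau\sqrt k\le1,\qquad\|\check z_{T^c}\|_\infty\le\frac\tau2+\frac\tau4(1+\Lambda^{-4})\le\tau,$$
$$\|d\|_2=\frac\tau4\|\check z^1_T\|_2\le\tau\Lambda^2\varepsilon\sqrt k. \tag{19}$$
Since $k\ge\Lambda^{56}$, they also give
$$\langle\check z,P_R\rangle\ge\frac\tau4\Big(\frac{\varepsilon k}{\Lambda^2}-\frac{\varepsilon k}{\Lambda^3}\Big)-C\tau\Lambda\varepsilon\sqrt{k\log n}\ge\frac{4\tau\varepsilon k}{\Lambda^3}.$$
Together with (17), (18) and Lemma 5(c), this yields
$$\langle\check z,P_R\rangle+\tau\langle\alpha,P\rangle-|\Phi_{\Omega\bullet}P|_1\ge\frac{4\tau\varepsilon k}{\Lambda^3}-3\Lambda^2\ge\frac{3\tau\varepsilon k}{\Lambda^3}. \tag{20}$$

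The magnitude assumptions of Lemma 1 hold, because
$$\|Q\|_\infty\le\frac{\delta\Lambda}{\varepsilon\sqrt k}\le\frac{\delta\tau\sqrt k}{\Lambda^6}\le\delta,\qquad\frac{\bar\eta}{\sqrt\rho}\le\Lambda^3\delta .$$
By (11), (20) and $\tau\sqrt k\le\Lambda^{-14}$,
$$\|d\|_2\,\|\widehat x-x^\star\|_2\ge\frac{3\delta\tau\sqrt k}{\Lambda^4}-\Lambda^5\delta\tau^2k\ge\frac{2\delta\tau\sqrt k}{\Lambda^4}.$$
Finally, (19) and (17) give
$$\|\widehat x-x^\star\|_2\ge\frac{2\delta}{\Lambda^6\varepsilon}\ge\frac{2k\tau\delta}{\Lambda^{14}}.$$
None of the events used depends on $\eta$ or on the magnitudes. ∎

### C. Proofs of Theorem 1 and Corollary 1

*Case 1: $\Lambda^{-1}\le\tau\sqrt m\le\Lambda$.* Take
$$k=\lfloor m/\Lambda^{30}\rfloor,\qquad s=\lceil m/\Lambda^4\rceil,\qquad\delta=\sigma\sqrt{n/(2m)} .$$
By (5), we have
$$\frac{C_0\sqrt{s\log n}}m\le\frac1{\Lambda\sqrt m},\qquad\tau\sqrt k\le\Lambda^{-14},\qquad k\tau\ge\frac{\sqrt m}{2\Lambda^{31}}\ge\Lambda^{14}.$$
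So (7) holds. The magnitudes and radii in Theorem 1 meet the requirements of Theorem 2. That theorem gives $\|A_{\Omega\bullet}w\|_2\le\sigma$ and
$$\|\widehat x-x^\star\|_2\ge\Lambda^{-45}\sqrt m\,\delta\ge\Lambda^{-46}\sigma\sqrt n. \tag{21}$$

In the other two cases, take $w=0$ and $|T|=s=\lfloor m/\Lambda\rfloor$, with $T$ otherwise arbitrary. Suppose that a solution has $\|\widehat x-x^\star\|_2\le\sigma\sqrt n$. In the original scale, feasibility gives $\|\widehat e-e^\star\|_2\le2\sigma\sqrt n$.

Each nonzero entry of $x^\star$ or $e^\star$ is thus estimated to within half its magnitude. Moving its estimate against the true sign decreases the modulus at rate at least $1/2$. We now exhibit a direction that preserves the residual in (9) and decreases $F$, which contradicts optimality.

*Case 2: $\tau\sqrt m<\Lambda^{-1}$.* Let $u=\Phi_{S\bullet}^*\beta_S/n$. Then $\Phi_{\Omega\bullet}u=\beta$ and $\|u\|_1\le\sqrt n\|u\|_2=\sqrt s$. The derivative of $F$ along $(u,-\beta)$ is at most
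$$\tau\sqrt s-\frac s{2m}<0 .$$

*Case 3: $\tau\sqrt m>\Lambda$.* With high probability, $\|\Phi\alpha\|_\infty\le C\sqrt{|T|\log n}$. The derivative of $F$ along $(-\alpha,\Phi_{\Omega\bullet}\alpha)$ is then at most
$$-\frac{\tau|T|}2+C\sqrt{|T|\log n}.$$
This is negative, since $\tau\sqrt{|T|}\ge\sqrt{\Lambda/2}$. Theorem 1 is proved. ∎

In Corollary 1, $\tau\sqrt m=\sqrt{\gamma\log n}$ lies in $[1,\Lambda]$, and the given $s$ satisfies the first two conditions of (7). So Case 1 applies with this $s$. Exact recovery follows from part 1 of Theorem 2.

The noisy data for $x^\star$ coincide with the noiseless data for $x=x^\star+w$. The entries of $w$ are smaller than the nonzero entries of $x^\star$, and $x-x_T=w$. Since $\|w\|_2\le\delta$ and $\|w\|_1\le\sqrt m\,\delta$, inequality (21) gives
$$\|\widehat x-x\|_2\ge\Lambda^{-45}\sqrt m\,\delta-\delta\ge\Lambda^{-46}\|x-x_T\|_1 .$$
This proves the corollary. ∎

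## VI. Oracle inequalities

The instances of Theorem 1 do contain enough information for stable recovery. We show this with an exhaustive decoder. Its spectral restriction on the discarded rows is borrowed from [10]. We return to the scale of (1).

Call $E\subset\Omega$ *light* if $\|A_{E\bullet}h\|_2^2\le\frac m{3n}\|h\|_2^2$ for every $2k$-sparse $h$. The decoder returns any $k$-sparse $\widetilde x$ such that $\|(y-A_{\Omega\bullet}\widetilde x)_{\Omega\setminus E}\|_2\le\sigma$ for some light $E$.

**Proposition 1.** *Let $|T|\le k\le m/\Lambda$ and $s\le m/5$. With high probability, for every $\nu$ with $\|\nu\|_2\le\sigma$, the decoder has an output, and every output obeys*
$$\|\widetilde x-x^\star\|_2\le5\sigma\sqrt{n/m}.$$

*Proof.* We use the RIP of partial Fourier matrices [3]. With high probability, a uniformly random set $E$ of $M\ge Ck\log^6n$ rows satisfies
$$0.9\,\tfrac Mn\|h\|_2^2\le\|A_{E\bullet}h\|_2^2\le1.1\,\tfrac Mn\|h\|_2^2\qquad\text{for all $2k$-sparse }h .$$
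Apply this to $\Omega$ and to a random superset of $S$ of size $\lfloor m/4\rfloor$. Then $S$ is light, so $x^\star$ is an admissible output.

Let $\widetilde x$ be any output, with light set $E$, and put $h=\widetilde x-x^\star$. On the rows $\Omega'=\Omega\setminus(S\cup E)$,
$$\Big(0.9-\frac23\Big)\frac mn\|h\|_2^2\le\|A_{\Omega'\bullet}h\|_2^2\le4\sigma^2 .$$
The bound follows. ∎

On the instances of Theorem 1, the error of (2) therefore exceeds the guarantee of this decoder by a factor of at least $\sqrt m/(5\Lambda^{46})$, although the decoder knows neither support.

## VII. Discussion and conclusion

Random signs and random error locations let extended $\ell_1$-minimization recover signals exactly far beyond the range $ks\lesssim m$. We have shown that they do not give stability at the oracle level. For every large Fourier matrix, every $m$ in (4) and every weight, the worst-case error is at least $\sigma n^{1/2-o(1)}$. At the weight of [1], Theorem 3 shows that this exponent is exact on instances with a dual certificate.

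The results are asymptotic, and we have not optimized the powers of $\Lambda$. The support and the noise pattern are chosen in the worst case. There is thus no conflict with the simulations in [1], which use random supports and Gaussian noise.

Two questions remain open. The first is whether the power of $\Lambda$ in (6) can be replaced by a power of $\log n$. The second is to determine the amplification when $\tau\sqrt k$ is polynomially small, where Theorems 2 and 3 no longer meet.
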